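\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ot}{\tilde O}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Grid}{\mathcal G}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\clip}{clip}

\title{Entrywise Low-Rank Approximation with\\ $n^{1-4/p}$ Matrix-Vector Products}
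\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many products with an $n\times n$ matrix $A$ and its transpose are needed to find a rank-$k$ matrix whose error, in the entrywise $\ell_p$ norm, is within a factor $1+\eps$ of the best possible? For Schatten norms, Bakshi, Clarkson and Woodruff (STOC 2022) showed that the answer is nearly independent of $n$. We show that entrywise norms have a phase transition, and that it occurs at $p=4$, not at the value $p=2$ familiar from sketching.

For every fixed $p\in[1,4]$, $\poly(k\log(n)/\eps)$ products suffice. For every fixed $p>4$, small $\eps$, and $n\ge\poly(k/\eps)$, the complexity is
\[
\tilde\Theta\big(k\,n^{1-4/p}/\eps^{2-2/p}\big),
\]
which is tight in the rank, the dimension and the accuracy at once. Adaptivity is essential. For every $p>2$, a non-adaptive algorithm needs $\Omega(n^{1-4/(p+2)})$ products, even for rank one and a constant approximation factor. For $2<p\le4$ this is an exponential separation between iterative methods and sketching.

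The algorithm alternates between $A$ and $A^\top$ to sample rows and columns by their $\ell_p$ mass, at a cost far below that of estimating the mass of every row. The sharp bound comes from measuring how well a rank-$k$ matrix can fit the large entries that this process misses.
\end{abstract}

\section{Introduction}

Many large matrices, such as Hessians, solution operators and matrix functions, are available only through a routine that applies them to a vector. Compressing such a matrix to low rank is a basic task, and its cost is measured in calls to that routine. This cost is now well understood when the error is a Schatten norm. In this paper we study the other standard family of error measures, the entrywise $\ell_p$ norms.

\medskip\noindent\textbf{The Matrix-Vector Product Model.}
An algorithm submits a vector $v$ and receives $Av$ or $A^\top v$, whichever it asks for. It may be randomized, each query may depend on earlier answers, and only the queries are counted \cite{SWYZ19}. An algorithm that fixes all its queries in advance is \emph{non-adaptive}, or a \emph{sketching} algorithm. We take $A$ to be $n\times n$; a rectangular matrix can be padded with zeros.

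\medskip\noindent\textbf{Algorithms and Lower Bounds for Schatten Norms.}
Musco and Musco \cite{MM15} obtained $(1+\eps)$-approximations in the Frobenius and spectral norms from $\Ot(k/\sqrt\eps)$ products. Bakshi, Clarkson and Woodruff \cite{BCW22} achieved $\Ot(kp^{1/6}/\eps^{1/3})$ for the Schatten-$p$ norm and proved an $\Omega(1/\eps^{1/3})$ lower bound for constant $p$. Bakshi and Narayanan \cite{BN23} settled the rank-one spectral case, and Zhang et al.\ \cite{ZWZ26} gave lower bounds that capture the product of rank and accuracy. All of this work relies on unitary invariance, and the dimension enters the upper bounds only through logarithms.

\medskip\noindent\textbf{Motivating Entrywise Norms.}
Write $\norm{M}_p=(\sum_{i,j}|M_{ij}|^p)^{1/p}$. We seek a matrix $B$ of rank at most $k$ with
\begin{equation}\label{eq:goal}
\norm{A-B}_p\le(1+\eps)\min_{\rank(X)\le k}\norm{A-X}_p .
\end{equation}
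Taking $p<2$ discounts corrupted entries. Taking $p>2$ penalizes errors that are concentrated on few entries, which matters when individual entries of the approximation will be used. The problem has been studied extensively for explicit matrices \cite{SWZ17,CGK17,BBB19,MW21,WY23,ABH26}. The singular value decomposition does not solve it. For example, add $Cn^{2/p}$ to one entry of a standard Gaussian matrix, where $p>4$ and $C$ is a large constant. This entry dominates the $\ell_p$ norm, yet it is far below the spectral norm of the noise.

\medskip\noindent\textbf{Relationship to the Sketching Literature.}
A product $Av$ takes one linear measurement of every row. When $p\le2$, a few such measurements determine the $\ell_p$ norm of a vector approximately, and the algorithms of \cite{SWZ17,BBB19} are built on such sketches. When $p>2$, estimating the norm of a vector takes about $n^{1-2/p}$ measurements \cite{BJKS04,IW05,ANPW13}. This suggests that \eqref{eq:goal} should cost about $n^{1-2/p}$ products for every $p>2$. It turns out to be much cheaper.

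\medskip\noindent\textbf{Our Central Question.}
The question posed in \cite{BCW22} concerns the Frobenius norm and matrix norms in general. We take up its entrywise case.
\begin{center}\emph{For which $p$ can \eqref{eq:goal} be achieved with a nearly dimension-free number of products,\\ and what is the cost for the remaining $p$?}\end{center}

\subsection{Our Results}

Throughout, $p$ is fixed. Constants and degrees of polynomials may depend on it, and $\Ot$ hides powers of $\log n$. Table~\ref{tab} summarizes the bounds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}\hline
& $2<p\le4$ & $p>4$\\\hline\hline
Upper bound & $\poly(k\log(n)/\eps)$ & $\Ot(kn^{1-4/p}/\eps^{2-2/p})+\poly(k\log(n)/\eps)$\\\hline
Lower bound & $\Omega(k)$ (trivial) & $\Omega(kn^{1-4/p}/\eps^{2-2/p})$\\\hline
Sketching lower bound & $\Omega(n^{1-4/(p+2)})$ & $\Omega(n^{1-4/(p+2)})$\\\hline
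\end{tabular}
\caption{Matrix-vector complexity of entrywise $\ell_p$ low-rank approximation. The upper bound in the first column also holds for $1\le p\le 2$.}\label{tab}
\end{table}

\begin{theorem}[Query Upper Bound, informal Theorem~\ref{thm:upper}]
With probability at least $9/10$, guarantee \eqref{eq:goal} can be achieved with $\poly(k\log(n)/\eps)$ products if $1\le p\le4$, and with $\Ot(kn^{1-4/p}/\eps^{2-2/p})+\poly(k\log(n)/\eps)$ products if $p>4$.
\end{theorem}

The new range is $p>2$, for which we know of no earlier bound below the trivial $n$. For $p>4$ the leading term cannot be improved in any parameter.

\begin{theorem}[Query Lower Bound, informal Theorem~\ref{thm:lower}]
Let $p\ge4$, let $\eps$ be sufficiently small, and let $n\ge\poly(k/\eps)$. Achieving \eqref{eq:goal} with probability $2/3$ requires $\Omega(kn^{1-4/p}/\eps^{2-2/p})$ products.
\end{theorem}

\begin{remark}
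Weakening the guarantee does not remove the transition: a factor-$\alpha$ approximation requires $\Omega(n^{1-4/p}/\alpha^2)$ products (Corollary~\ref{cor:alpha}). Also, the $\eps^{-1/3}$ rate of \cite{BCW22} has no analogue for $p\ge4$. At $p=4$ we already need $\Omega(k/\eps^{3/2})$ products.
\end{remark}

For the Frobenius norm, adaptivity improves the dependence on $\eps$ polynomially. For entrywise norms it changes the dependence on $n$.

\begin{theorem}[Sketching Lower Bound, informal Theorem~\ref{thm:sketch}]
For every $p>2$, a non-adaptive algorithm needs $\Omega(n^{1-4/(p+2)})$ products to compute a constant-factor rank-one approximation.
\end{theorem}

\begin{remark}[Running Time]
Our upper bound concerns queries only. The computation between queries takes time exponential in $\poly(k\log(n)/\eps)$, and we have not tried to reduce it.
\end{remark}

\subsection{Open Questions}

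For $p\le4$ we do not determine the exponents of $k$ and $1/\eps$. In particular, we do not know whether $\Ot(k)$ products suffice for $\ell_1$ at constant accuracy. For $p>4$, the degree of our additive polynomial grows as $p$ approaches $4$, and it would be good to remove this effect. It is also open whether $1-4/(p+2)$ is the right exponent for sketching, and whether our query bounds can be met in polynomial time for fixed $k$ and $\eps$.

\section{Technical Overview}

We ignore logarithmic factors in this section.

\subsection{Algorithms for Low-Rank Approximation}

The algorithm repeatedly improves a rank-$k$ approximation $B_0$. Scale the residual $R=A-B_0$ so that $\norm R_p\le1$. It is enough to find a rank-$k$ matrix whose cost is within an \emph{additive} $\eps$ of optimal, since $O(\log n)$ such steps give relative error. One step can be carried out by reading $\poly(k/\eps)$ rows and columns of $R$, provided that they are sampled in proportion to their mass $\norm{\cdot}_p^p$. The difficulty is to obtain the sample without knowing the masses.

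\paragraph{Why the threshold is $p=4$.}
Consider an $a\times b$ submatrix with $a\ge b$, and let $p\ge 2$. By H\"older's inequality its squared Frobenius norm is at most $(ab)^{1-2/p}$. Hence half of its rows have squared Euclidean norm $O((ab)^{1/2-2/p})$. A heavy-hitters sketch of that size finds the large entries of all those rows simultaneously. We delete the rows and repeat, always halving the longer side. This finds every large entry of the matrix, and the exponent $1/2-2/p$ is positive only when $p>4$. Applying the routine to nested random submatrices turns it into a sampler.

\paragraph{Avoiding a $\poly(k/\eps)$ factor on the leading term.}
For $p>4$, drawing $m$ samples in this way costs $m^{2/p}n^{1-4/p}$, which is too much for the $m$ that we need. We therefore split $R$ at a threshold $\tau=1/\poly(k/\eps)$. Entries below $\tau$ carry significant mass only when they are numerous. They can be sampled from small submatrices, at a total cost of $n^{1-4/p}$.

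Entries above $\tau$ are the edges of a bipartite graph of size $\poly(k/\eps)$. Once we find one edge, we can afford to read its whole connected component. With $n^{1-4/p}/\eta^2$ products we find every component of norm at least $\eta$.

\paragraph{Ignoring the hidden components.}
The components that we miss may hold most of the mass of $R$. However, they occupy disjoint rows and columns, and low-rank matrices are poor at fitting block-diagonal patterns. A rank-$2k$ correction of norm $x$ on those rows gains $O(\eta\sqrt k\,x)$ from the hidden entries. A replacement argument shows that it also pays $\Omega(x^p)$. The net gain is $O(\eps)$ for all $x$ when $\eta=\eps^{1-1/p}/\sqrt k$, and this value of $\eta$ gives our bound.

\subsection{Query Lower Bounds}

We hide $m$ spikes of height $m^{-1/p}$ in Gaussian noise of constant $\ell_p$ norm. Locating a constant fraction of them takes $m^{2/p}n^{1-4/p}$ products. The obvious choice $m=k$ yields only a factor $k^{2/p}$. But the Gram matrix of nearly orthogonal vectors in $\RR^k$ can remove an $\eps$ fraction of each of $m\approx k^{p/2}/\eps^{p-1}$ spikes at a profit. Any algorithm that competes with this matrix must locate a constant fraction of the spikes, and $m^{2/p}\approx k/\eps^{2-2/p}$.

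Against sketching we use noise that is concentrated near the spike, on its column and on nested random sets of rows containing its row. An adaptive algorithm would zoom in on these sets. For a fixed sketch, we show that the spike has the same effect as a small shift of the noise.

\section{Additional Related Work}

Song, Woodruff and Zhong \cite{SWZ17} used sketches to obtain $\poly(k\log n)$-approximations in $\ell_1$. Algorithms based on column subsets appear in \cite{CGK17,MW21,WY23}, and Anderson, Bakshi and Hopkins \cite{ABH26} approach the problem through global correlation rounding. These works assume that the entries of $A$ can be read. Ban et al.\ \cite{BBB19} gave a $(1+\eps)$-approximation for $p<2$ by guessing a sketch of an optimal factor. Theirs is the closest result to our upper bound for $p<2$. Our Lemmas~\ref{lem:response} and~\ref{lem:samples} follow the same guess-and-respond strategy, which goes back to exhaustive sampling \cite{AKK99}.

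Several other ingredients have precedents. Repeated sampling from a residual is due to \cite{DRVW06}. Sampling by exponential scaling comes from data streams \cite{And17,JW18}; we need a product form of it, because we can rescale rows and columns but not single entries. Recovering some entries from the left and others from the right is a standard idea for sparse Jacobians \cite{CV98}. See \cite{MR26} for recent work on sparse approximation from products, and \cite{HR16} for heuristics that locate large entries. The proof of Lemma~\ref{lem:spike} is the averaging argument of adaptive sensing \cite{ACD13}. Nearly orthogonal vectors are also behind the $k^{p/2}$ lower bound for active $\ell_p$ regression \cite{MMWY22}.

\section{Preliminaries}

We write $M_{i,*}$ and $M_{*,j}$ for rows and columns, and $M_{S,*}$ for the rows indexed by $S$. All norms $\norm\cdot_p$, including $p=2$ and $p=\infty$, are entrywise. The operator norm is $\norm\cdot_{\rm op}$. Let
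\[
\opt(A)=\min_{\rank(B)\le k}\norm{A-B}_p^p,\qquad \theta=\max(0,\,1/2-2/p),\qquad L=C_0\log(2n),
\]
where $C_0$ is a large constant. The symbol $\poly$ alone means $(kL/\eps)^{O(1)}$. An event is \emph{likely} if it fails with probability $O(L^{-2})$, with a constant independent of $C_0$. This includes failure probabilities of the form $n^{O(1)}e^{-L/2}$.

One query reads a row or a column. One query also gives a product with any submatrix of $A-B_0$, if $B_0$ is known. A subroutine that exceeds its stated query budget is stopped and counts as having failed.

\begin{fact}[Lewis Weights \cite{Lew78,BLM89}]\label{fact:lewis}
For each subspace of $\RR^n$ of dimension at most $r$ there is a probability vector $\beta$ such that $|x_j|^p\le r^{\max(1,p/2)}\beta_j\norm x_p^p$ for all $j$ and all $x$ in the subspace. We call $\beta$ its \emph{Lewis distribution}.
\end{fact}

\begin{fact}[Vector Sketches]\label{fact:sketch}
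Fix $x\in\RR^n$ and $q\ge1$. Each of the following succeeds with probability $1-e^{-L}$ using random linear measurements chosen independently of $x$. From $O(L)$ Gaussian measurements we can estimate $\norm x_2^2$ within a factor of $2$. From $O(qL)$ measurements we can compute $\hat x$ with $\norm{\hat x-x}_\infty\le\norm x_2/\sqrt q$ \cite{CCF04}.
\end{fact}

\begin{fact}[Bernstein's Inequality]\label{fact:bern}
Let $|a_j|\le M\beta_j$ with $\sum_j\beta_j\le1$. Put each $j$ in a set $J$ independently with probability $\pi_j=\min(1,m\beta_j)$. For $\gamma\le1$, the sum $\sum_{j\in J}a_j/\pi_j$ is within $\gamma M$ of $\sum_ja_j$ except with probability $2e^{-\gamma^2m/3}$.
\end{fact}

For scalars, vectors or matrices $x,y$, define the \emph{interaction} $\psi(x,y)=\norm{x-y}_p^p-\norm x_p^p-\norm y_p^p$. Let $\clip(z,b)$ be the point of $[-b,b]$ nearest to $z$.

\begin{fact}[Interaction Bounds]\label{fact:psi}
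We have $|\psi(x,y)|\le C\min(\norm x_p,\norm y_p)\max(\norm x_p,\norm y_p)^{p-1}$ with $C=p2^{p-1}+1$. Consequently, for some $\Gamma=O(\eps^{-p})$,
\[
\big|\psi(x,y)-\clip\big(\psi(x,y),\Gamma\norm y_p^p\big)\big|\le\eps\norm x_p^p .
\]
\end{fact}
\begin{proof}
The first claim follows from the triangle inequality and the mean value theorem. If $\norm y_p\le\eps\norm x_p/C$, it gives $|\psi|\le\eps\norm x_p^p$. Otherwise it gives $|\psi|\le C(C/\eps)^p\norm y_p^p$, and nothing is clipped.
\end{proof}

\begin{fact}[Uniform Convexity]\label{fact:convex}
Let $p\ge2$ and $\phi(x)=|x|^{p-2}x$. There is $c_p>0$ such that $|x-y|^p\ge|x|^p-p\,\phi(x)y+c_p|y|^p$ for all real $x,y$.
\end{fact}
\begin{proof}
The Taylor remainder is $p(p-1)y^2\int_0^1(1-t)|x-ty|^{p-2}dt$, and $|x-ty|\ge|y|/8$ on at least half of $[0,1/2]$.
\end{proof}

\begin{definition}[Samples]
An \emph{$m$-sample of the columns} of $M$ contains each column $j$ independently with probability $\min(1,m\norm{M_{*,j}}_p^p)$. It reveals the indices and contents of the chosen columns. Samples of rows are defined in the same way.
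\end{definition}

\section{Algorithms for Entrywise $\ell_p$ LRA}

\begin{theorem}[Entrywise Low-Rank Approximation]\label{thm:upper}
Fix $p\ge1$. Given $A\in\RR^{n\times n}$, $k\in[n]$ and $\eps\in(0,1)$, there is an algorithm that, with probability at least $9/10$, outputs a matrix $B$ of rank at most $k$ with $\norm{A-B}_p^p\le(1+\eps)\opt(A)$. It uses $\poly(k\log(n)/\eps)$ products if $p\le4$, and
\[
\Ot\big(kn^{1-4/p}/\eps^{2-2/p}\big)+\poly(k\log(n)/\eps)
\]
products if $p>4$.
\end{theorem}

Whenever an accuracy $\eps$ appears in this section, we assume $1/n\le\eps\le\eps_0$ for a small constant $\eps_0$. This loses nothing: we may decrease $\eps$ to $\eps_0$, and if $n<1/\eps$ we can read the whole matrix.

\paragraph{Finding entries and sampling.}
We begin with the routine that is responsible for the threshold at $p=4$.

\begin{lemma}[Entry Recovery]\label{lem:entry}
Let $M$ be an $a\times b$ matrix with $a,b\le n$, and let $\gamma\in(0,1]$. With $\Ot(\gamma^{-2}(ab)^\theta)$ products we can compute $\hat M$ such that $\norm{\hat M-M}_\infty\le\gamma\norm M_p$ with probability $1-e^{-L/2}$.
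\end{lemma}
\begin{proof}
Maintain an active $a'\times b'$ submatrix $M'$, initially $M$. Suppose that $a'\ge b'$; otherwise work with its transpose. Let $\bar p=\max(p,4)$. By H\"older's inequality, the average squared Euclidean norm of a row of $M'$ is
\[
\frac{\norm{M'}_2^2}{a'}\le\frac{(a'b')^{1-2/\bar p}\norm{M'}_{\bar p}^2}{\sqrt{a'b'}}\le(ab)^\theta\norm M_p^2=:Q .
\]
So at least $\lceil a'/2\rceil$ rows have squared norm at most $2Q$. Estimate the squared norms of all rows within a factor of $2$, using $O(L)$ products. The $\lceil a'/2\rceil$ rows with the smallest estimates have squared norm at most $8Q$. Apply the second sketch of Fact~\ref{fact:sketch} to all rows at once, with $q=8(ab)^\theta/\gamma^2$. It recovers the entries of the chosen rows of $M'$ within $\gamma\norm M_p$. Record these estimates and delete the rows.

Each round halves one dimension, so the active matrix is empty after $O(\log n)$ rounds. We use fresh randomness in each round and take a union bound over rounds and rows.
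\end{proof}

Give the rows independent standard exponential labels $s_i$, and the columns independent standard exponential labels $t_j$. The next lemma says that any set of entries with substantial mass contains one that is large relative to $s_it_j$.

\begin{lemma}[Hitting]\label{lem:hit}
Let $w_{ij}\ge0$ be fixed numbers with sum $W>0$. With probability $1-3e^{-L/2}$, some $(i,j)$ satisfies $s_it_j\le L^2w_{ij}/W$.
\end{lemma}
\begin{proof}
Let $W_i=\sum_jw_{ij}$, and discard rows with $W_i=0$. Then $\min_jt_j/w_{ij}=g_i/W_i$, where each $g_i$ is a standard exponential variable determined by $t$. Conditioning on $t$ shows that, for a standard exponential variable $g$,
\[
\min_{i,j}\frac{s_it_j}{w_{ij}}=\frac{g}{\sum_iW_i/g_i}\le\frac{g\,\bar g}{W},\qquad \bar g=\sum_i\frac{W_i}Wg_i .
\]
The inequality is Cauchy--Schwarz. The $g_i$ are dependent, but convexity gives $\E e^{\bar g/2}\le2$. Thus $\Pr[\bar g>L]\le2e^{-L/2}$, while $\Pr[g>L]=e^{-L}$.
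\end{proof}

Fix a matrix $R$. It is likely that all labels lie in $[e^{-L},L]$. For powers of two $x,y\in[e^{-L},2L]$, let $R^{xy}$ be the submatrix with rows $\{i:s_i\le x\}$ and columns $\{j:t_j\le y\}$. There are $O(L^2)$ such submatrices, and a given entry belongs to $R^{xy}$ with probability at most $xy$. By Markov's inequality it is likely that, for all $x,y$,
\begin{equation}\label{eq:rect}
\norm{R^{xy}}_p^p\le L^4xy\norm R_p^p\qquad\text{and}\qquad R^{xy}\text{ has at most }L^4n^2xy\text{ entries.}
\end{equation}
Moreover, each entry $(i,j)$ belongs to some $R^{xy}$ with $xy\le4s_it_j$.

\begin{lemma}[Search]\label{lem:search}
Let $\norm R_p\le1$, $P\ge1$ and $\rho\in(0,\infty]$. Using
$\Ot\big(P+P^{2/p}(n^2\min(1,\rho))^\theta\big)$
products, it is likely that we read the column of every entry with $s_it_j\le\min(P|R_{ij}|^p,\rho)$.
\end{lemma}
\begin{proof}
Such an entry belongs to some $R^{xy}$ with $xy\le4\rho$ and $|R_{ij}|\ge h:=(xy/4P)^{1/p}$. Apply Lemma~\ref{lem:entry} to each $R^{xy}$ with $xy\le4\rho$, taking $\gamma=(4PL^4)^{-1/p}/3$. By \eqref{eq:rect}, the cost is as stated and the error is at most $h/3$. Read the column of each entry whose estimate has magnitude at least $2h/3$. These entries have true magnitude at least $h/3$, so by \eqref{eq:rect} each submatrix contains $O(PL^4)$ of them.
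\end{proof}

\begin{corollary}[Sampling]\label{cor:sample}
Let $\norm R_p\le1$, $m\ge1$ and $\tau\in(0,\infty]$. Let $G$ be $R$ with all entries of magnitude at least $\tau$ set to zero. There is a procedure using
$\Ot\big(m+m^{2/p}(n^2\min(1,m\tau^p))^\theta\big)$
products whose output agrees, on a likely event, with an $m$-sample of the columns of $G$. The same holds for rows.
\end{corollary}
\begin{proof}
Let $w_j=\norm{G_{*,j}}_p^p$. The set $J=\{j:1-e^{-t_j}\le mw_j\}$ is an exact $m$-sample, and membership can be tested after reading a column. Each $j\in J$ has $t_j\le2Lmw_j$. Indeed, $t_j\le2mw_j$ if $mw_j\le1/2$, and otherwise we use $t_j\le L$.

If $w_j>0$, then $w_j\min_is_i/|G_{ij}|^p$ is standard exponential, and it is likely that all these variables are at most $L$. Then every column in $J$ contains an entry with $s_it_j\le2L^2m|G_{ij}|^p$. Apply Lemma~\ref{lem:search} with $P=2L^2m$ and $\rho=P\tau^p$.
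\end{proof}

The same submatrices let us normalize the residual.

\begin{lemma}[Rough Norm Estimation]\label{lem:norm}
For any $R$, with $\Ot(n^{2\theta})$ products we can compute $\Delta$ such that $\norm R_p^p\le\Delta^p\le O(L^6)\norm R_p^p$ is likely.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:entry} to each nonempty $R^{xy}$ with $\gamma=(4L^6)^{-1/p}/4$. Read the entry $r_{xy}$ whose estimate is largest in magnitude, and let $Z=\max_{x,y}|r_{xy}|^p/(xy)$. By \eqref{eq:rect}, $Z\le L^4\norm R_p^p$.

If $R\ne0$, Lemma~\ref{lem:hit} gives an entry of some $R^{xy}$ with
$|R_{ij}|^p\ge xy\norm R_p^p/(4L^2)\ge\norm{R^{xy}}_p^p/(4L^6)$.
The error in that submatrix is at most $|R_{ij}|/4$, so $|r_{xy}|\ge|R_{ij}|/2$. Take $\Delta^p=2^{p+2}L^2Z$.
\end{proof}

\paragraph{Low-rank approximation from samples.}
In the next two lemmas, $A=B_0+R$, where $B_0$ is known, $\rank(B_0)\le k$ and $\norm R_p\le1$. Let $\Grid\subset\RR^k$ consist of the vectors whose coordinates are multiples of $n^{-9}$ of magnitude at most $2n^3$. Then $\log|\Grid|=O(k\log n)$. A \emph{grid matrix} is an $n\times k$ matrix with rows in $\Grid$. We first show that a short description of one factor is enough to optimize the other.

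\begin{lemma}[Best Response from Short Advice]\label{lem:response}
There are $m_1=\poly$ and a deterministic decoder with the following property. Fix grid matrices $U,V$ with $\norm{UV^\top-B_0}_p=O(1)$, and draw an $m_1$-sample of the columns of $R$. It is likely that there is a string of $\poly$ bits from which, together with $B_0$ and the sample, the decoder computes a grid matrix $\hat U$ with
\[
\norm{A-\hat UV^\top}_p^p\le\norm{A-UV^\top}_p^p+O(\eps).
\]
\end{lemma}
\begin{proof}
For $i\in[n]$ and $u\in\Grid$, let $d(i,u)=Vu-(B_0)_{i,*}^\top$. These vectors lie in a subspace of dimension at most $2k$. Average its Lewis distribution with the uniform distribution and round down to powers of two. This gives weights $\beta_j\ge1/(4n)$ with $\sum_j\beta_j\le1$ and
\[
|d(i,u)_j|^p\le\kappa\beta_j\norm{d(i,u)}_p^p,\qquad\kappa=4(2k)^{\max(1,p/2)}.
\]
Call column $j$ \emph{light} if $\norm{R_{*,j}}_p^p<\eps^p\beta_j$. Let $\tilde R$ be $R$ with the light columns set to zero, so that $\norm{R-\tilde R}_p\le\eps$. Define
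\[
g(x,y)=|y|^p+\clip(\psi(x,y),\Gamma|y|^p),\qquad f_i(u)=\sum_jg\big(\tilde R_{ij},d(i,u)_j\big).
\]
By Fact~\ref{fact:psi}, any grid matrix $U'$, with rows $u_i'$ and $D'=U'V^\top-B_0$, satisfies
\begin{equation}\label{eq:surrogate}
\Big|\sum_if_i(u_i')-\big(\norm{\tilde R-D'}_p^p-\norm{\tilde R}_p^p\big)\Big|\le\eps .
\end{equation}

Let $m_0=\lceil C(\Gamma\kappa/\eps)^2kL\rceil$ for a large constant $C$, and let $m_1=m_0/\eps^p$. Let $J$ contain each $j$ independently with probability $\pi_j=\min(1,m_0\beta_j)$. A column that is not light has $\pi_j\le\min(1,m_1\norm{R_{*,j}}_p^p)$. We can therefore couple $J$ with the sample so that every column of $J$ is either light or sampled. Put
\[
\hat f_i(u)=\sum_{j\in J}g\big(\tilde R_{ij},d(i,u)_j\big)/\pi_j .
\]
The $j$-th term of $f_i(u)$ has magnitude at most $(1+\Gamma)\kappa\beta_j\norm{d(i,u)}_p^p$. By Fact~\ref{fact:bern} and a union bound over the $n|\Grid|$ pairs $(i,u)$, it is likely that
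\begin{equation}\label{eq:uniform}
|\hat f_i(u)-f_i(u)|\le\eps\norm{d(i,u)}_p^p\qquad\text{for all }i,u .
\end{equation}
By Markov's inequality, $|J|\le L^2m_0$ is also likely.

For each $j\in J$, the advice lists $j$, $\beta_j$, the row $V_{j,*}$, and whether $j$ is light. This takes $\poly$ bits and lets the decoder evaluate every $\hat f_i$. It chooses the $i$-th row of $\hat U$ to minimize $\hat f_i$ over $\Grid$. With $D=UV^\top-B_0$ and $\hat D=\hat UV^\top-B_0$, \eqref{eq:surrogate} and \eqref{eq:uniform} give
\[
\norm{\tilde R-\hat D}_p^p\le\norm{\tilde R-D}_p^p+\eps\big(2+\norm D_p^p+\norm{\hat D}_p^p\big).
\]
Since $\norm{\hat D}_p^p\le2^{p-1}(1+\norm{\tilde R-\hat D}_p^p)$ and $\eps$ is small, it follows that $\norm{\hat D}_p=O(1)$. The additive error is thus $O(\eps)$, and replacing $\tilde R$ by $R$ costs another $O(\eps)$.
\end{proof}

\begin{lemma}[Additive Error from Three Samples]\label{lem:samples}
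There is $m_2=\poly$ with the following property. Given $B_0$ and three independent samples of $R$, namely an $m_1$-sample of columns, an $m_1$-sample of rows and an $m_2$-sample of columns, we can compute $B$ of rank at most $k$ such that $\norm{A-B}_p^p\le\opt(A)+O(\eps)$ is likely.
\end{lemma}
\begin{proof}
The cost of $B$ is $\norm{R-D}_p^p$, where $D=B-B_0$. Only corrections with $\norm D_p=O(1)$ are relevant, and changing such a $D$ by $\eps$ in norm changes the cost by $O(\eps)$.

\emph{Reduction to $\norm{B_0}_{\rm op}\le n^6$.} In its singular bases, write $B_0=\mathrm{diag}(\Sigma_1,\Sigma_2)$, where $\Sigma_1$ holds the $h$ singular values above $n^6$. Let $B_0'=\mathrm{diag}(n^6I,\Sigma_2)$. A relevant $D$ has $\norm D_{\rm op}=O(n)$, so $\Sigma_1+D_{11}$ is invertible and
\[
\rank(B_0+D)=h+\rank\big(\Sigma_2+D_{22}-D_{21}(\Sigma_1+D_{11})^{-1}D_{12}\big).
\]
The same formula holds for $B_0'$ with $n^6I$ in place of $\Sigma_1$. The two Schur complements differ by $O(n^{-4})$ in operator norm, and we can absorb the difference into $D_{22}$. This converts a feasible correction for $B_0$ into one for $B_0'$, or conversely. It changes $D$ by $O(n^{-2})\le\eps$ in $\norm\cdot_p$. We may therefore replace $B_0$ by $B_0'$, keeping $R$ fixed.

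\emph{A short list.} An optimal solution now has operator norm at most $4n^6$. Rounding the balanced factors from its SVD gives grid matrices $U,V$ such that $UV^\top$ has cost $\opt(A)+O(\eps)$. Apply Lemma~\ref{lem:response} to $(U,V)$ and the first sample to get $\hat U$. Apply its transpose to $(\hat U,V)$ and the second sample, which is independent of $\hat U$, to get $\hat V$. Then $\hat U\hat V^\top$ has cost $\opt(A)+O(\eps)\le1+O(\eps)$, so it is within distance $3$ of $B_0$. Run the two decoders on all pairs of advice strings, and keep the products within distance $3$ of $B_0$. We obtain a list of $2^{\poly}$ matrices of rank at most $k$, and it is likely to contain $\hat U\hat V^\top$.

\emph{Selection.} For each candidate,
\[
\norm{R-D}_p^p=\norm R_p^p+\norm D_p^p+\sum_j\psi(D_{*,j},R_{*,j}).
\]
The first term is common to all candidates and the second is known. By Fact~\ref{fact:psi}, clipping the $j$-th summand at $\Gamma\norm{R_{*,j}}_p^p$ changes the total by at most $3^p\eps$. By Fact~\ref{fact:bern}, the third sample estimates the clipped sum within $\eps$, except with probability $2e^{-\eps^2m_2/(3\Gamma^2)}$. For a suitable $m_2=\poly$, a union bound covers the list. Output the candidate with the smallest estimated cost.
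\end{proof}

\paragraph{Hidden components.}
For $p\le4$, the preceding lemmas suffice. For $p>4$ we will work with only part of the residual. Set
\begin{equation}\label{eq:params}
\eta=\frac{\eps^{1-1/p}}{\sqrt k},\qquad\eta_0=\frac{\eps}{k^{p/2}},\qquad\delta=\frac{\eps\,\eta_0^p}{k^{2p}} .
\end{equation}
The following lemma describes what can be left out. It does not require the omitted part to have small norm.

\begin{lemma}[Hidden Blocks Can Be Ignored]\label{lem:hidden}
Let $p\ge2$ and $A=B_0+R$, with $\rank(B_0)\le k$ and $\norm R_p\le1$. Let $\lambda$ be the Lewis distribution of the column space of $B_0$. Suppose that $R=R'+H$, where $R'$ and $H$ have disjoint supports. Suppose also that $H=\sum_cH_c$, where $H_c$ is supported on $S_c\times T_c$, the sets $S_c$ are disjoint, the sets $T_c$ are disjoint, and
\begin{equation}\label{eq:hidden}
\norm{H_c}_p\le\eta,\qquad\norm{R'_{S_c,*}}_p^p\le\delta,\qquad\lambda(S_c)\le\delta\qquad\text{for all }c.
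\end{equation}
Let $A'=B_0+R'$. If $\rank(B)\le k$ and $\norm{A'-B}_p^p\le\opt(A')+O(\eps)$, then $\norm{A-B}_p^p\le\opt(A)+O(\eps)$.
\end{lemma}
\begin{proof}
Let $h_c=\norm{H_c}_p$, so that $\sum_ch_c^p\le1$. Call $c$ \emph{major} if $h_c\ge\eta_0$, and \emph{minor} otherwise. Let $S$ be the union of the sets $S_c$ over major $c$. There are at most $\eta_0^{-p}$ major blocks, so
\begin{equation}\label{eq:S}
\norm{R'_{S,*}}_p^p\le\eps,\qquad\lambda(S)\le\eps/k^{2p}.
\end{equation}
Consider any $B$ of rank at most $k$ for which $D=B-B_0$ has $\norm D_p=O(1)$. Let $D_c$ be the restriction of $D$ to $S_c\times T_c$, and let $d_c=\norm{D_c}_p$. Since the supports of $R'$ and $H$ are disjoint,
\begin{equation}\label{eq:split}
\norm{A-B}_p^p=\norm{A'-B}_p^p+\norm H_p^p+\sum_c\psi(H_c,D_c).
\end{equation}

\emph{Bounding the interaction.} Let $\beta$ be the Lewis distribution of the row space of $D$. Write $\beta_c=\beta(T_c)$ and $\alpha_c=\norm{D_{S_c,*}}_p^p$. Fact~\ref{fact:lewis} gives $d_c\le\sqrt{2k}\,(\alpha_c\beta_c)^{1/p}$. For any set $\mathcal C$ of blocks, H\"older's inequality with exponents $p/(p-2),p,p$ then gives
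\begin{equation}\label{eq:holder}
\sum_{c\in\mathcal C}h_c^{p-1}d_c
\le\sqrt{2k}\,\Big(\max_{c\in\mathcal C}h_c\Big)\sum_{c\in\mathcal C}h_c^{p-2}\alpha_c^{1/p}\beta_c^{1/p}
\le\sqrt{2k}\,\Big(\max_{c\in\mathcal C}h_c\Big)\Big(\sum_{c\in\mathcal C}\alpha_c\Big)^{1/p}.
\end{equation}
By Fact~\ref{fact:psi}, $|\psi(H_c,D_c)|=O(h_c^{p-1}d_c+h_cd_c^{p-1})$.

Over the minor blocks, the first terms sum to $O(\eta_0\sqrt k)=O(\eps)$ by \eqref{eq:holder}. The second terms sum to at most $\eta_0(2k)^{(p-1)/2}\sum_c(\alpha_c\beta_c)^{1-1/p}$. This is also $O(\eps)$, because $1-1/p\ge1/2$ and $\sum_c\sqrt{\alpha_c\beta_c}=O(1)$.

For a major block, we distinguish whether $h_c$ is below a small constant multiple of $d_c$. In both cases $|\psi(H_c,D_c)|\le O(h_c^{p-1}d_c)+2^{-p-1}d_c^p$. By \eqref{eq:holder} and $h_c\le\eta$, the major blocks contribute at most
$O(\eps^{1-1/p})\norm{D_{S,*}}_p+2^{-p-1}\norm{D_{S,*}}_p^p$.
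Young's inequality now yields
\begin{equation}\label{eq:gain}
\sum_c|\psi(H_c,D_c)|\le2^{-p}\norm{D_{S,*}}_p^p+O(\eps).
\end{equation}

\emph{Corrections on $S$ are wasted for $A'$.} An Auerbach basis of the row space of $B$ gives a linear projection $\Pi$ onto that space with $\norm{x\Pi}_p\le k\norm x_p$ for all row vectors $x$. Let $E=B_0(I-\Pi)$. Since $B(I-\Pi)=0$, we have $E=-D(I-\Pi)$, and so $\norm E_p=O(k)$. The columns of $E$ lie in the column space of $B_0$. By Fact~\ref{fact:lewis} and \eqref{eq:S},
\[
\norm{E_{S,*}}_p^p\le k^{p/2}\lambda(S)\norm E_p^p=O(\eps).
\]
Replace the rows of $B$ indexed by $S$ with those of $B_0\Pi$. The rank remains at most $k$. The cost of these rows for $A'$ becomes $\norm{(R'+E)_{S,*}}_p^p=O(\eps)$. Before the replacement it was $\norm{(R'-D)_{S,*}}_p^p\ge2^{1-p}\norm{D_{S,*}}_p^p-\eps$. Hence the excess cost $X(B)=\norm{A'-B}_p^p-\opt(A')\ge0$ satisfies
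\begin{equation}\label{eq:pay}
X(B)\ge2^{1-p}\norm{D_{S,*}}_p^p-O(\eps).
\end{equation}

Combining \eqref{eq:split}, \eqref{eq:gain} and \eqref{eq:pay}, we obtain
\[
\tfrac12X(B)-O(\eps)\;\le\;\norm{A-B}_p^p-\opt(A')-\norm H_p^p\;\le\;\tfrac32X(B)+O(\eps).
\]
Apply the left inequality to an optimal solution for $A$, and the right inequality to the given $B$. Both matrices are within distance $O(1)$ of $B_0$.
\end{proof}

We can now state one step of the algorithm. Each subroutine call uses fresh randomness.

\begin{mdframed}
\begin{algorithm}[Refinement Step]\label{alg}\mbox{}

\noindent\textbf{Input:} Products with $A$, an accuracy $\eps$, and $B_0$ of rank at most $k$ such that $R=A-B_0$ has $\norm R_p\le1$.
\begin{enumerate}
\item If $p\le4$, set $\tau=\infty$ and $R'=G=R$, and go to Step 4. Otherwise set $m_3=\lceil L/\delta\rceil$, $m=\max(m_1,m_2,m_3)$ and $\tau=m^{-1/(p-4)}$. Let $G$ consist of the entries of $R$ of magnitude below $\tau$. Regard the other entries as edges of a bipartite graph on the rows and columns.
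\item Choose as \emph{seeds}:
(a) the columns read by Lemma~\ref{lem:search} with $P=L^2\eta^{-p}$ and $\rho=\infty$;
(b) an $m_3$-sample of the rows of $G$;
(c) $m_3$ independent rows from the Lewis distribution of the column space of $B_0$.
\item Explore the connected components of the seeds by breadth-first search, reading each row and column that is reached. Let $K$ hold the edges found, and let $R'=G+K$.
\item Draw the three samples of $R'$ required by Lemma~\ref{lem:samples}, and apply that lemma to $B_0+R'$.
\end{enumerate}
\textbf{Output:} The resulting matrix $B$.
\end{algorithm}
\end{mdframed}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first show that Algorithm~\ref{alg} stays within the query bound of the theorem, and that its output is likely to satisfy
\begin{equation}\label{eq:additive}
\norm{A-B}_p^p\le\opt(A)+O(\eps).
\end{equation}

\paragraph{The case $p\le4$.}
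Here $\theta=0$. Corollary~\ref{cor:sample} produces the samples with $\poly$ products, and Lemma~\ref{lem:samples} gives \eqref{eq:additive}.

\paragraph{The case $p>4$.}
To sample the columns of $R'$, take a sample of the columns of $G$ and discard those in explored components. The discarded columns have all been read, so we can resample them directly with the correct probabilities. All other columns of $R'$ and $G$ agree. Rows are handled in the same way.

Consider a component of the graph with at least one edge, and let $S_c$ be its set of rows. There are at most $n$ such components. If its edges have $\ell_p$ norm above $\eta$, then by Lemma~\ref{lem:hit} one of them has $s_it_j\le L^2\eta^{-p}|R_{ij}|^p$, except with probability $3e^{-L/2}$. The search in Step 2(a) then provides a seed in the component. If $\norm{G_{S_c,*}}_p^p>\delta$ or $\lambda(S_c)>\delta$, then Step 2(b) or 2(c) provides a seed, except with probability $e^{-m_3\delta}\le e^{-L}$.

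The matrix $K$ vanishes on the rows of unexplored components. It is therefore likely that these components, which make up $H=R-R'$, satisfy \eqref{eq:hidden}. Lemmas~\ref{lem:samples} and~\ref{lem:hidden} give \eqref{eq:additive}.

We now count queries. Step 2(a) uses
\[
\Ot\big(\eta^{-p}+\eta^{-2}n^{1-4/p}\big)=\poly+\Ot\big(kn^{1-4/p}/\eps^{2-2/p}\big).
\]
Each sample of $G$ costs $\poly+\Ot(n^{1-4/p})$ by Corollary~\ref{cor:sample}, since our choice of $\tau$ gives
\[
m^{2/p}(n^2m\tau^p)^{1/2-2/p}=n^{1-4/p}\,m^{1/2}\,\tau^{(p-4)/2}=n^{1-4/p}.
\]
The graph has at most $\tau^{-p}=\poly$ edges, and there are $\poly$ seeds. So Step 3 costs $\poly$.

\paragraph{From additive to relative error.}
By \cite{MM15}, $\Ot(k)$ products give, with probability $99/100$, a matrix $B^{(0)}$ of rank at most $k$ whose Frobenius error is within a factor $2$ of optimal. The norms $\norm\cdot_2$ and $\norm\cdot_p$ have distortion at most $n$, so $\norm{A-B^{(0)}}_p^p\le(2n)^p\opt(A)$.

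Given $B^{(t)}$, compute $\Delta$ for $A-B^{(t)}$ by Lemma~\ref{lem:norm}. Stop if $\Delta=0$. Otherwise divide both matrices by $\Delta$, run Algorithm~\ref{alg} with accuracy $c\eps/L^6$ for a small constant $c$, and scale the output back. By \eqref{eq:additive}, it is likely that
\[
\norm{A-B^{(t+1)}}_p^p\le\opt(A)+\eps\norm{A-B^{(t)}}_p^p .
\]
After $T=1+\lceil p\log_2(2n)\rceil$ steps, the cost is at most $\big(\frac1{1-\eps}+\eps^T(2n)^p\big)\opt(A)\le(1+3\eps)\opt(A)$. The total failure probability is $1/100+O(T/L^2)$, which is below $1/10$ when $C_0$ is large. Replacing $\eps$ by $\eps/3$ completes the proof.
\end{proof}

\section{Query Lower Bounds}

Our lower bounds are information-theoretic. Each is proved for a distribution over inputs, so we may fix the random bits of the algorithm. In this section $e_i$ is the $i$-th standard basis vector.

\subsection{Lower Bound for Adaptive Algorithms}

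\begin{theorem}[Query Lower Bound for $p\ge4$]\label{thm:lower}
Fix $p\ge4$. There are constants $\eps_0,C>0$ such that the following holds for $\eps\le\eps_0$ and $n\ge(k/\eps)^C$. An algorithm that achieves \eqref{eq:goal} with probability at least $2/3$ on every $n\times n$ input makes $\Omega(kn^{1-4/p}/\eps^{2-2/p})$ queries.
\end{theorem}

Let $N$ have independent $\mathcal N(0,n^{-4/p})$ entries, so that $\E\norm N_p^p=O(1)$. We first bound the chance of locating a spike in this noise.

\begin{lemma}[Locating a Spike]\label{lem:spike}
Let $A=N+he_ie_j^\top$, where $(i,j)$ is uniform. If an algorithm makes $q$ queries and outputs a set $F$ of $t$ positions, then
\[
\Pr[(i,j)\in F]\le\frac t{n^2}+\frac h2\sqrt{\frac q{n^{1-4/p}}} .
\]
\end{lemma}
\begin{proof}
Each query consists of $n$ linear measurements of $A$. After Gram--Schmidt orthogonalization, the transcript is a sequence of at most $qn$ values $\langle M_r,A\rangle$. Here the matrices $M_r$ are orthonormal, and each is determined by the earlier values. Let $P_{ij}$ be the law of the transcript with the spike at $(i,j)$, and $P_0$ its law with no spike. Given the past, the $r$-th value is Gaussian with variance $n^{-4/p}$. Its mean is $h(M_r)_{ij}$ under $P_{ij}$ and zero under $P_0$. By the chain rule,
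\[
\frac1{n^2}\sum_{i,j}\mathrm{KL}(P_0\,\|\,P_{ij})=\frac{h^2n^{4/p}}{2n^2}\,\E_{P_0}\sum_r\norm{M_r}_2^2\le\frac{h^2q}{2n^{1-4/p}} .
\]
Under $P_0$, a uniform position lies in $F$ with probability $t/n^2$. Pinsker's and Jensen's inequalities give the claim.
\end{proof}

\begin{corollary}\label{cor:alpha}
For $p>4$ and $\alpha\ge1$, computing a factor-$\alpha$ rank-one approximation with probability $2/3$ requires $\Omega(n^{1-4/p}/\alpha^2)$ queries.
\end{corollary}
\begin{proof}
Choose a constant $b$ with $\Pr[\norm N_p\le b]\ge0.99$, and let $h=3(\alpha+1)b$. On this event, a valid output has $\norm{B-he_ie_j^\top}_p\le(\alpha+1)b$. Its largest entry is therefore at $(i,j)$. Apply Lemma~\ref{lem:spike} with $t=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\zeta=C_1\eps$ for a large constant $C_1$. For a small constant $c_0$, set
\[
m=\lfloor c_0k^{p/2}\zeta^{1-p}\rfloor,\qquad h=m^{-1/p},\qquad X=h\sum_{l=1}^me_{i_l}e_{j_l}^\top,\qquad A=N+X,
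\]
where the positions $(i_l,j_l)$ are independent and uniform. For small $\eps_0$ we have $m\ge1$. Apply $\phi(x)=|x|^{p-2}x$ to matrices entrywise. When $C$ is large, with probability at least $9/10$ the spikes lie in distinct rows and distinct columns, and
\begin{equation}\label{eq:noise}
\norm N_p=O(1),\qquad\norm N_\infty=O(n^{-2/p}\sqrt{\log n})\le h,\qquad\norm{\phi(N)}_{\rm op}=O(n^{2/p-5/4}).
\end{equation}
For the last bound, note that $Y=n^{2-2/p}\phi(N)$ has independent centered entries with bounded fourth moments. Hence $\E\norm Y_{\rm op}^4\le\E\,\mathrm{Tr}\,(YY^\top)^2=O(n^3)$. We work on this event.

\paragraph{A rank-$k$ matrix gains $\Omega(\zeta)$.}
Let $z_1,\dots,z_m$ be independent and uniform in $\{\pm1/\sqrt k\}^k$. Let $B^\circ$ have the entry $\zeta h\langle z_l,z_{l'}\rangle$ at position $(i_l,j_{l'})$, and zeros elsewhere. Its rank is at most $k$. By Khintchine's inequality, $\E|\langle z_l,z_{l'}\rangle|^p=O(k^{-p/2})$ for $l\ne l'$. So for small $c_0$, some choice of the vectors gives
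\[
\norm{X-B^\circ}_p^p\le(1-\zeta)^p+O(\zeta^pmk^{-p/2})\le1-\zeta/2=\norm X_p^p-\zeta/2 .
\]
The noise on this $m\times m$ block has norm at most $m^{2/p}\norm N_\infty$, which is negligible compared with $\zeta$. Thus $\opt(A)\le\norm A_p^p-\zeta/3$. Since $\opt(A)=O(1)$ and $C_1$ is large, every $B$ satisfying \eqref{eq:goal} has
\begin{equation}\label{eq:mustgain}
\norm{A-B}_p^p\le\norm A_p^p-\zeta/4 .
\end{equation}

\paragraph{Such a gain requires locating many spikes.}
Let $F$ hold the positions of the $n$ entries of $B$ that are largest in magnitude, and let $f$ be the number of spikes in $F$. Since $\rank(B)\le k$, \eqref{eq:noise} gives
\[
\langle\phi(N),B\rangle\le\norm{\phi(N)}_{\rm op}\sqrt k\,\norm B_2\le\norm{\phi(N)}_{\rm op}\sqrt k\,n^{1-2/p}\norm B_p=O(\sqrt k\,n^{-1/4})\norm B_p .
\]
The matrix $\phi(A)-\phi(N)$ is supported on the spikes and has entries of magnitude $O(h^{p-1})$. At a spike outside $F$ we have $|B_{i_lj_l}|\le n^{-1/p}\norm B_p$. For the spikes in $F$, let $\beta$ be the Lewis distribution of the row space of $B$. Their rows and columns are distinct, so H\"older's inequality gives
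\[
\sum_{(i_l,j_l)\in F}|B_{i_lj_l}|\le\sqrt k\sum_{(i_l,j_l)\in F}\norm{B_{i_l,*}}_p\,\beta_{j_l}^{1/p}\le\sqrt k\,f^{1-2/p}\norm B_p .
\]
Note that $h^{p-1}m=m^{1/p}$ and $h^{p-1}\sqrt k\,m^{1-2/p}=O(\zeta^{1-1/p})$. Altogether, $\langle\phi(A),B\rangle\le Q\norm B_p$ with
\[
Q=O\Big(\sqrt k\,n^{-1/4}+(m/n)^{1/p}+\zeta^{1-1/p}(f/m)^{1-2/p}\Big).
\]
By \eqref{eq:mustgain} and Fact~\ref{fact:convex},
\[
\zeta/4\le pQ\norm B_p-c_p\norm B_p^p\le O(Q^{p/(p-1)}).
\]
Hence $Q=\Omega(\zeta^{1-1/p})$. For large $C$ the first two terms of $Q$ are negligible, so $f\ge c_1m$ for a constant $c_1>0$.

\paragraph{Counting queries.}
We have shown that $f\ge c_1m$ with probability at least $2/3-1/10\ge1/2$. So some fixed spike lies in $F$ with probability at least $c_1/2$. The other spikes are independent of it, and we may reveal them to the algorithm. Lemma~\ref{lem:spike} with $t=n$ gives
\[
q=\Omega\big(n^{1-4/p}/h^2\big)=\Omega\big(m^{2/p}n^{1-4/p}\big)=\Omega\big(kn^{1-4/p}/\eps^{2-2/p}\big).\qedhere
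\]
\end{proof}

\subsection{Lower Bound for Sketching}

\begin{theorem}[Non-Adaptive Lower Bound for $p>2$]\label{thm:sketch}
Fix $p>2$ and $\alpha\ge1$. A non-adaptive algorithm that computes a factor-$\alpha$ rank-one approximation in $\norm\cdot_p$, with probability at least $2/3$ on every $n\times n$ input, makes $\Omega(n^{(p-2)/(p+2)})$ queries.
\end{theorem}
\begin{proof}
We may assume that the algorithm observes $U^\top A$ and $AV$, where $U$ and $V$ are fixed $n\times q$ matrices with orthonormal columns and $1\le q\le n$.

\paragraph{The hard distribution.}
Let $a_r=\min(n,2^rq)$ for $r=0,\dots,T$, where $T$ is the first index with $a_T=n$. Order the rows uniformly at random. Let $i$ be the first row and $I_r$ the set of the first $a_r$ rows. Let $j$ be an independent uniform column.

Let $N_r$ be supported on $I_r\times[n]$, with independent centered Gaussian entries of standard deviation $\sigma_r=(r+1)^{-2}(a_rn)^{-1/p}$. Let $N'$ be supported on column $j$, with independent centered Gaussian entries of standard deviation $n^{-1/p}$. The total noise $N^\star=N'+\sum_rN_r$ has $\E\norm{N^\star}_p=O(1)$ by the triangle inequality. So $\norm{N^\star}_p\le b$ with probability $0.99$, for some constant $b$. The input is
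\[
A=N^\star+\xi h\,e_ie_j^\top,\qquad h=2(\alpha+1)b,
\]
where $\xi$ is a uniform sign. If $\norm{N^\star}_p\le b$, then a valid output has $|B_{ij}-\xi h|\le h/2$. Thus, given the ordering and $j$, the observations allow us to guess $\xi$ with probability at least $0.65$.

\paragraph{Absorbing the spike into the noise.}
Set the rows of $U$ outside $I_r$ to zero, and let $x_r$ be the orthogonal projection of $e_i$ onto the column space of the result. Then $x_r$ is supported on $I_r$. Given the set $I_r$, the index $i$ is uniform in it, so $\E\norm{x_r}_2^2\le q/a_r$. Put
\[
u=x_T=UU^\top e_i,\qquad v=VV^\top e_j,\qquad z_0=e_i-x_0,\qquad z_r=x_{r-1}-x_r\quad(1\le r\le T).
\]
Each $z_r$ is supported on $I_r$ and has $\E\norm{z_r}_2^2=O(2^{-r})$. Also $\sum_rz_r=e_i-u$ and $\E\norm u_2^2=\E\norm v_2^2=q/n$. Expanding the product shows that
\[
e_ie_j^\top=ue_j^\top+\sum_rz_rv^\top+(e_i-u)(e_j-v)^\top .
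\]
The last term is annihilated by $U^\top$ on the left and by $V$ on the right. The observations are therefore functions of the matrices $N'+\xi h\,ue_j^\top$ and $N_r+\xi h\,z_rv^\top$. Each shift lies in the support of the corresponding Gaussian matrix.

Given the ordering and $j$, the KL divergence between the observations for $\xi=1$ and $\xi=-1$ is thus at most
\[
2h^2\Big(n^{2/p}\norm u_2^2+\sum_r\sigma_r^{-2}\norm{z_r}_2^2\norm v_2^2\Big).
\]
The vector $v$ is independent of the $z_r$, and $h$ is a constant. So the expected divergence is
\[
O\Big(\frac qn\,(qn)^{2/p}\sum_{r\ge0}(r+1)^4\,2^{-r(1-2/p)}\Big)=O\big(q^{1+2/p}/n^{1-2/p}\big),
\]
where the series converges because $p>2$. By Pinsker's inequality this quantity must be $\Omega(1)$. Hence $q=\Omega(n^{(p-2)/(p+2)})$.
\end{proof}

\end{document}
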